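# Unique-Games-Optimal Approximations for Max NAE SAT and Boolean 2-CSPs over Matroid Bases

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a deterministic $(1/2-\epsilon)$-approximation algorithm for Max NAE SAT when the true variables must form a base of an arbitrary matroid. The objective is not submodular, so pipage rounding does not apply. Our algorithm is a local search in which each short clause learns linear prices for its variables. The same algorithm attains a closed-form ratio for every finite family of nonnegative Boolean constraints on two variables. Assuming the Unique Games Conjecture, all of these ratios are optimal. When the only constraint is the number of true variables, we obtain a randomized $(1-1/e-\epsilon)$-approximation for Max NAE SAT, and any constant above $1-1/e$ is NP-hard.

**Key words.** Max NAE SAT, Max Set Splitting, matroid, local search, approximation algorithm, Unique Games.

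## 1 Introduction

An instance of *Max NAE SAT* consists of Boolean variables indexed by $U=\{1,\dots,m\}$ and clauses $S_1,\dots,S_n$ with nonnegative weights $w_j$. A clause is a set of at least two literals on distinct variables. It is satisfied if it contains both a true and a false literal, and we wish to maximize the satisfied weight. The case without negations is *Max Set Splitting*. The prefix $E_r$ means that all clauses have size $r$.

We study these problems *over matroid bases*. A matroid on $U$ is given by an independence oracle, and the set of true variables must be one of its bases. This covers a prescribed number of true variables, quotas on disjoint groups of variables, spanning trees, and systems of distinct representatives.

Without side constraints, Andersson and Engebretsen [2] obtained the ratio $0.724$ for both problems, and Zhang, Ye and Han [23] raised it to $0.7499$. Larger ratios were conjectured in [24, 4], and $7/8$ is ruled out under the Unique Games Conjecture (UGC) [6].

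For Max Set Splitting with parts of given sizes, Ageev and Sviridenko [1] obtained the ratio $1/2$ by pipage rounding. Their method extends to matroids [8], and Makarychev, Pittu and Vakilian [18] used it to approximate Max Cut over matroid bases within $1/2$. Lee et al. [16] had obtained $1/3-\epsilon$ by local search, for all symmetric submodular functions. Under a single size constraint, Max Cut can be approximated within $0.858$ [21, 18], with essentially matching hardness under UGC [3], and Max SAT within $1-1/e$ [22]. Parameterized algorithms for Max SAT with a matroid constraint appear in [13].

It is remarked in [23] that the known results on Max Set Splitting carry over to Max NAE SAT. For results that rest on pipage rounding there is an obstacle, because negations destroy submodularity. Consider the clause $\{x_1,\bar x_2\}$ and the matroid with bases $\{1\}$ and $\{2\}$. The linear relaxation has value $1$ at $(1/2,1/2)$, yet no base satisfies the clause.

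In this paper we overcome the obstacle without using a relaxation. Our main result is a deterministic $(1/2-\epsilon)$-approximation for Max NAE SAT over the bases of any matroid, with no restriction on clause sizes.

The algorithm also handles every nonnegative payoff function $\varphi$ of two Boolean variables. Negate one argument, if necessary, so that $\Delta=\varphi_{00}+\varphi_{11}-\varphi_{01}-\varphi_{10}\ge0$, and put
$$\kappa(\varphi)=1-\frac{\Delta}{(\sqrt{\varphi_{00}}+\sqrt{\varphi_{11}})^2}, \tag{1}$$
with $\kappa(\varphi)=1$ if $\Delta=0$. For a finite family of such functions with rational values, we achieve the ratio $\min_\varphi\kappa(\varphi)-\epsilon$.

Under UGC [14], none of these ratios can be improved, even for explicitly given transversal matroids. A proof of UGC has been announced [20], but we keep it as a stated hypothesis. We also show that negations can change the answer. Over matroid bases, Max $E_3$-Set Splitting has a $2/3$-approximation, whereas under UGC the threshold of Max $E_3$-NAE SAT is $1/2$. Finally, a single size constraint permits the better ratio $1-1/e-\epsilon$ for Max NAE SAT.

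We do not improve the ratios for the unconstrained problems, and we leave open the threshold for general partition matroids.

The algorithm combines two known ideas. One is local search on a modified objective, which Filmus and Ward [11] used for submodular maximization. The other is Blackwell's approachability argument [5], in the form used for regret matching [12]. Here the modification is learned: each short clause maintains a guess about the optimum's values on its variables, and sets its prices from that guess.

Section 2 describes the algorithm. Sections 3 and 4 construct prices for NAE clauses and for constraints on two variables. Section 5 proves the matching hardness results. Section 6 treats a single size constraint, with one rounding estimate deferred to the Appendix.

## 2 Local search with prices

We identify a subset of $U$ with its indicator vector. Constraint $j$ has a payoff function $\varphi_j$ with values in $[0,1]$, which depends only on the variables of $S_j$. Let
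$$w(B)=\sum_j w_j\varphi_j(B),\qquad W=\sum_j w_j,$$
and let $w^*$ be the maximum of $w$ over the bases.

Fix a payoff function $\varphi$ on $\{0,1\}^r$. A *grouping* of a pair $b,o\in\{0,1\}^r$ is a partition of $\{i:b_i\ne o_i\}$ into blocks of size one or two. Write $b^G$ for $b$ with the coordinates in $G$ flipped, and define
$$H(b,o)=\varphi(b)+\frac12\min_{\text{groupings}}\ \sum_{G}\big(\varphi(b^G)-\varphi(b)\big). \tag{2}$$
We write $H_j(B,O)$ for this quantity for $\varphi_j$ and the restrictions of $B$ and $O$. A *swap* replaces one element of a base so as to give another base.

**Lemma 1** *Let $L_j$ be an affine function of the variables of $S_j$, and let $\Psi=\frac12w+\sum_jw_jL_j$. Suppose that no swap from the base $B$ increases $\Psi$ by more than $\eta\ge0$. Then, for every base $O$,*
$$w(B)+m\eta\ \ge\ \sum_jw_j\big(H_j(B,O)+L_j(O)-L_j(B)\big).$$

**Proof.** By Brualdi's exchange theorem [7], there is a bijection $\pi:B\setminus O\to O\setminus B$ such that every $B-i+\pi(i)$ is a base. The changes of $\Psi$ under these swaps add up to at most $m\eta$.

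The changes of $L_j$ add up to $L_j(O)-L_j(B)$. The nonempty intersections of the pairs $\{i,\pi(i)\}$ with the variables of $S_j$ form a grouping. Hence the changes of $\varphi_j/2$ add up to at least $H_j(B,O)-\varphi_j(B)$. ■

Let $\mu$ be a distribution on $\{0,1\}^r$. We call an affine function $L$ a *$\kappa$-price* for $\varphi$ and $\mu$ if
$$L(b)\le \mathrm E_{o\sim\mu}H(b,o)\quad\text{for all }b,\qquad\text{and}\qquad \mathrm E_\mu L\ge\kappa\,\mathrm E_\mu\varphi. \tag{3}$$

We assume in this section that each constraint comes with a rational number $\kappa_j\in[0,1]$ and is of one of two kinds.

* A *short* constraint has at most four variables. For every $\mu$ we can compute a $\kappa_j$-price whose coefficients are bounded by an absolute constant.
* A *long* constraint satisfies $H_j(b,o)\ge\kappa_j\varphi_j(o)$ for all $b,o$. For it we always take $L_j=0$.

**Algorithm PLS**

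Given $\delta\in(0,1)$, let $T=\lceil\delta^{-2}\rceil$. Each short constraint keeps a number $Z_j(o)$, initially zero, for every assignment $o$ to its variables. Run the following steps for $t=1,\dots,T$, and output the base $B_t$ with the largest value of $w$.

1. **Pricing:** For each short constraint, let $\mu_j$ be proportional to the positive part $Z_j^+$, or uniform if $Z_j^+=0$. Let $L_j$ be a $\kappa_j$-price for $\mu_j$, with coefficients rounded to multiples of $1/T$.

2. **Local search:** Starting from any base, make swaps that increase $\Psi$ by more than $\delta W/m$ until none exists. Call the result $B_t$.

3. **Update:** For each short constraint and each $o$, add to $Z_j(o)$ the number
$$\zeta_j(o)=\kappa_j\varphi_j(o)-H_j(B_t,o)-L_j(o)+L_j(B_t)-4/T.$$

Since $|\Psi|=O(W)$, Step 2 makes $O(m/\delta)$ swaps. The rounding in Step 1 keeps all numbers of polynomial length. The running time is therefore polynomial in the input size and $1/\delta$.

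**Lemma 2** *For every base $O$, the output $B$ of Algorithm PLS satisfies*
$$w(B)\ge\sum_j\kappa_jw_j\varphi_j(O)-C\delta W,$$
*where $C$ is an absolute constant.*

**Proof.** Consider one round and one short constraint. Rounding changes $L_j(o)-L_j(B_t)$ by at most $4/T$. Thus (3) gives $\mathrm E_{\mu_j}\zeta_j\le0$, whichever base Step 2 returns. It follows that $\langle Z_j^+,\zeta_j\rangle\le0$, and so
$$\|(Z_j+\zeta_j)^+\|^2\le\|Z_j^++\zeta_j\|^2\le\|Z_j^+\|^2+\|\zeta_j\|^2 .$$
The vector $\zeta_j$ has at most 16 entries, each bounded by a constant. After $T$ rounds, every entry of $Z_j$ is therefore at most $C'\sqrt T$.

Apply this to the entry indexed by the restriction of $O$. If $L_j^t$ is the price used in round $t$, we obtain
$$\frac1T\sum_{t=1}^T\big(H_j(B_t,O)+L_j^t(O)-L_j^t(B_t)\big)\ge\kappa_j\varphi_j(O)-(C'+4)\delta .$$
The same inequality holds for long constraints by definition. Multiply by $w_j$, sum over $j$, and apply Lemma 1 to each round with $\eta=\delta W/m$. This proves the bound for the average of the values $w(B_t)$, and hence for their maximum. ■

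Negating a variable changes neither the groupings nor the class of affine functions. When constructing prices, we may therefore negate the arguments of a constraint freely.

## 3 Analysis for Max NAE SAT

Let $\varphi$ be the not-all-equal predicate on $r$ unnegated variables. Put $\tau_r=1/\lfloor r^2/4\rfloor$ and
$$Q(b,o)=\tau_r\sum_{i<k}(b_i-b_k)(o_i-o_k).$$
This bilinear form is positive semidefinite. Its diagonal $Q(b,b)$ is the lower bound on $\varphi(b)$ used in [23, Lemma 2]. We need a bound off the diagonal.

**Lemma 3** *For all $b,o\in\{0,1\}^r$:*

(i) *if $r\ge5$, then $H(b,o)\ge\frac12\varphi(o)$;*

(ii) *if $2\le r\le4$, then $H(b,o)\ge\frac12\big(\varphi(o)+Q(b,o)\big)$.*

**Proof.** Suppose first that $b$ is constant. Then $Q(b,o)=0$, and every term in (2) is nonnegative. If $o$ is not constant, then $b$ and $o$ differ on a nonempty proper subset of the coordinates. Every grouping then has a block, and flipping any block satisfies the clause. Hence $H(b,o)\ge\varphi(o)/2$.

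Now suppose that $b$ is not constant. Then $H(b,o)=1-\nu/2$, where $\nu$ is the largest number of blocks $G$ in a single grouping for which $b^G$ is constant. Such a block is either the set of ones of $b$ or its set of zeros, so $\nu\le2$. Moreover, $\nu=2$ requires both sets to have size at most two. This proves (i).

For (ii), let $n_{st}$ count the coordinates with $b_i=s$ and $o_i=t$. Then
$$Q(b,o)=\tau_r(n_{11}n_{00}-n_{10}n_{01})\le1.$$
If $\nu\ge1$, then $n_{11}=0$ or $n_{00}=0$, so $Q(b,o)\le0$. If $\nu=2$, then $n_{11}=n_{00}=0$ and $n_{10},n_{01}\in\{1,2\}$. In that case $n_{10}n_{01}=\lfloor r^2/4\rfloor$, so $Q(b,o)=-1$.

In all cases $\nu\le1-Q(b,o)$, which gives $H(b,o)\ge(1+Q(b,o))/2$. ■

**Corollary 1** *Let $2\le r\le4$, and let $\mu$ have mean vector $q$. Then $L(b)=\frac12\big(\mathrm E_\mu\varphi+Q(b,q)\big)$ is a $\frac12$-price.*

**Proof.** The first condition of (3) is the expectation of Lemma 3(ii). The second holds because $Q(q,q)\ge0$. ■

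It remains to make the error in Lemma 2 multiplicative. A clause is satisfied exactly when some two of its literals differ. The greedy algorithm decides whether some base takes prescribed values on two variables. We can therefore delete, in polynomial time, every clause that no base satisfies.

After this deletion $w_j\le w^*$ for all $j$, so $W\le nw^*$. Taking $\delta=\epsilon/(Cn)$ in Lemma 2 gives our main result.

**Theorem 1** *Max NAE SAT over the bases of any matroid has a deterministic $(1/2-\epsilon)$-approximation algorithm. Its running time and number of oracle calls are polynomial in the input size and $1/\epsilon$.*

## 4 Constraints on two variables

**Lemma 4** *For every $\varphi:\{0,1\}^2\to[0,1]$ and every $\mu$ there is an explicit $\kappa(\varphi)$-price with coefficients bounded by an absolute constant.*

**Proof.** We may assume that $\Delta\ge0$. Write $\varphi(b)=\ell(b)+\Delta b_1b_2$ with $\ell$ affine. For the grouping into singletons, the expression in (2) equals
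$$K(b,o)=\tfrac12\big(\ell(b)+\ell(o)\big)+\tfrac\Delta2(b_1o_2+b_2o_1),$$
which is affine in each of $b$ and $o$. A block of size two adds $\frac\Delta2(o_1-b_1)(o_2-b_2)$. This term is negative only if $\{b,o\}=\{10,01\}$. Hence, with $q$ the mean of $\mu$,
$$\mathrm E_{o\sim\mu}H(b,o)=K(b,q)-\tfrac\Delta2\big(\mu_{01}\mathbf 1[b=10]+\mu_{10}\mathbf 1[b=01]\big).$$

We obtain $L$ by replacing the two indicators with affine upper bounds. If $\mu_{11}\le\mu_{00}$, we use $b_1$ and $b_2$, respectively. Otherwise we use $1-b_2$ and $1-b_1$. The first condition of (3) then holds.

Let $a=\min\{\mu_{00},\mu_{11}\}$. At $b=q$, the two upper bounds take the values $\mu_{10}+a$ and $\mu_{01}+a$. Also,
$$K(q,q)=\mathrm E_\mu\varphi-\Delta(\mu_{00}\mu_{11}-\mu_{10}\mu_{01}).$$
Writing $s=\mu_{00}+\mu_{11}$, we get
$$\mathrm E_\mu L=\mathrm E_\mu\varphi-\Delta\Big(\mu_{00}\mu_{11}+\frac{a(1-s)}2\Big).$$

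If $a=0$ or $\Delta=0$, we are done. Otherwise $a/2\le\mu_{00}\mu_{11}/s$, so the expression in parentheses is at most $\mu_{00}\mu_{11}/s$. By the Cauchy–Schwarz inequality,
$$(\sqrt{\varphi_{00}}+\sqrt{\varphi_{11}})^2\le(\mu_{00}\varphi_{00}+\mu_{11}\varphi_{11})\Big(\frac1{\mu_{00}}+\frac1{\mu_{11}}\Big)\le\frac{s\,\mathrm E_\mu\varphi}{\mu_{00}\mu_{11}} .$$
Together with (1), this gives $\mathrm E_\mu L\ge\kappa(\varphi)\mathrm E_\mu\varphi$. ■

Let $\mathcal F$ be a finite family of functions on $\{0,1\}^2$ with rational values, scaled to lie in $[0,1]$. In Max CSP$(\mathcal F)$, each weighted constraint applies a member of $\mathcal F$ to two distinct variables. Put $\kappa(\mathcal F)=\min_{\varphi\in\mathcal F}\kappa(\varphi)$.

Delete the constraints that vanish on all bases. Since the positive payoffs are bounded below, $W$ is then at most a constant times $nw^*$. We apply Lemma 2, with each $\kappa_j$ a nonnegative rational number between $\kappa(\mathcal F)-\epsilon/2$ and $\kappa(\mathcal F)$, and obtain the following.

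**Theorem 2** *For every such family $\mathcal F$, Max CSP$(\mathcal F)$ over the bases of any matroid has a deterministic $(\kappa(\mathcal F)-\epsilon)$-approximation algorithm, polynomial in the input size and $1/\epsilon$.*

For example, $\kappa=3/4$ for Max 2SAT, and $\kappa=1/2$ for equality and inequality constraints. For conjunctions of two literals, $\kappa=0$.

## 5 Optimality of the ratios

A unique game is a bipartite graph with a permutation $\pi_e$ of $\{1,\dots,R\}$ on each edge $e=(u,v)$. A labeling $\lambda$ satisfies $e$ if $\lambda(u)=\pi_e(\lambda(v))$. UGC states that for every $\eta>0$ there is an $R$ for which it is NP-hard to distinguish games of value at least $1-\eta$ from games of value at most $\eta$.

We follow the reduction scheme of Khot, Kindler, Mossel and O'Donnell [15], but place a matroid on each long code. The matroid is suggested by the nearly parallel vector configurations that make long NAE clauses hard to round [24, 4]. Without side constraints, a small random perturbation satisfies such clauses [2, 23]. Requiring a distinct true representative for every clause removes this remedy.

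Fix a rational $p\in(0,1)$ and an integer $k$ with $\gamma:=1/(p(k-1))<1$. We give $\{0,1\}^R$ the product measure $P_p$ of bias $p$.

Let $Y$ be a random $k\times R$ matrix with rows $y^1,\dots,y^k$ and independent columns. A column equals each unit vector with probability $(1-p)/(k-1)$, and otherwise consists of ones. Each row has law $P_p$. Any two rows have the law of $(y,y')$, where $y'$ is obtained from $y\sim P_p$ by resampling each coordinate with probability $\gamma$. Indeed, in both cases a coordinate shows $(1,0)$ with probability $\gamma p(1-p)$.

Choose an integer $N$ that makes the following multiplicities integral. Take $NP_p(y)$ *copies* of each string $y$, and $Np\Pr[Y]$ *slots* for each matrix $Y$. Join a slot to all copies of the rows of its matrix. Let $M_p$ be the transversal matroid in which a set of copies is independent if it can be matched into the slots. For a set $B$ of copies, let $f_B(y)$ be the fraction of the copies of $y$ that lie in $B$.

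**Lemma 5** (i) *For each $i$, the copies of the strings with $y_i=1$ form a base of $M_p$.*

(ii) *If $B$ is a base, then $f=f_B$ satisfies, for every real function $h$ on $\{0,1\}^R$,*
$$\mathrm E[(f-p)h]\le \mathrm E\max_{1\le t\le k}|h(y^t)-h(y^1)|. \tag{4}$$

**Proof.** There are $Np$ slots, and there are $Np$ copies with $y_i=1$. Let each slot divide one unit equally among its rows that have a one in column $i$, and then equally among the copies of each such row. The choice of the row depends only on column $i$. For a random slot, the chosen row therefore has law $P_p$ conditioned on $y_i=1$. Hence each copy with $y_i=1$ receives exactly one unit. A bipartite graph with a fractional perfect matching has a perfect matching, which proves (i).

By (i), every base $B$ is matched onto all the slots. The string matched to a uniformly random slot is a row $y^J$ of its matrix, and it has law $fP_p/p$. Thus $\mathrm E[(f-p)h]=p\,\mathrm E[h(y^J)-h(y^1)]$, which gives (4). ■

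Property (4) is preserved by permuting coordinates and by averaging functions.

We use the orthonormal Fourier expansion with respect to $P_p$. Write $f^{\le d}$ for the part of degree at most $d$, and let
$$I_i(f)=\sum_{A\ni i,\ |A|\le d}\hat f(A)^2 .$$
If $0\le f\le1$, then $I_i(f)\le1$ and $\sum_iI_i(f)\le d$. We also use hypercontractivity [19, Chapter 10]: a polynomial $g$ of degree at most $d$ in independent $p$-biased bits satisfies $\mathrm Eg^4\le C_{p,d}(\mathrm Eg^2)^2$.

**Lemma 6** *Suppose that $f:\{0,1\}^R\to[0,1]$ satisfies (4), and that $I_i(f)\le\gamma$ for all $i$. Then $\|(f-p)^{\le d}\|_2^2\le C'_{p,d}\,\gamma^{1/4}$.*

**Proof.** Let $h=(f-p)^{\le d}$, and let $D$ be the set of resampled coordinates in the pair $(y,y')$. Given $D$, the difference $h(y)-h(y')$ is a polynomial of degree at most $d$ in independent $p$-biased bits. Its second moment is
$$2\sum_{A\cap D\ne\emptyset}\hat h(A)^2\le2\sum_{i\in D}I_i(f).$$
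Consequently,
$$\mathrm E\big(h(y)-h(y')\big)^4\le4C_{p,d}\Big(\gamma^2d^2+\gamma\sum_iI_i(f)^2\Big)\le4C_{p,d}(d^2+d)\gamma^2 .$$
By (4),
$$\|h\|_2^2=\mathrm E[(f-p)h]\le\Big(\sum_{t=2}^k\mathrm E\big(h(y^t)-h(y^1)\big)^4\Big)^{1/4}.$$
Since $(k-1)\gamma^2=\gamma/p$, the lemma follows. ■

**Lemma 7** *Let $\varphi:\{0,1\}^2\to[0,1]$ have multilinear extension $F$. Let $\mu$ be a rational distribution on $\{0,1\}^2$ with means $p_1,p_2\in(0,1)$. Assume UGC, and fix a rational $\epsilon\in(0,1)$. For instances of Max CSP$(\{\varphi\})$ of total weight one over a transversal matroid, it is NP-hard to distinguish $w^*\ge\mathrm E_\mu\varphi-4\epsilon$ from $w^*\le F(p_1,p_2)+4\epsilon$.*

**Proof.** Choose $d$ with $(1-\epsilon)^{2d}\le\epsilon^2/2$. Next choose $k$ so that the bound of Lemma 6 is at most $\epsilon^2/2$ for both $p_1$ and $p_2$. Let $\gamma_1,\gamma_2$ be the corresponding values of $\gamma$. Finally, take a unique game with $\eta\le\epsilon\min_s\gamma_s^2/(4d)$.

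For each right vertex $v$ and each $s\in\{1,2\}$, take a separate matroid $M_{p_s}$, called table $(v,s)$. Our matroid is the direct sum of the tables. The weight of a constraint is its probability in the following experiment.

1. Choose a left vertex $u$ in proportion to its degree, and two independent random edges $e_s=(u,v_s)$.
2. Choose $y_1,y_2\in\{0,1\}^R$ whose $R$ coordinate pairs are independent with law $\mu$. Resample each bit of $y_s$ independently with probability $\epsilon$, using bias $p_s$.
3. For each $s$, choose a random copy $c_s$ of $y_s\circ\pi_{e_s}$ in table $(v_s,s)$. Output the constraint $\varphi(c_1,c_2)$.

Suppose that a labeling $\lambda$ has value at least $1-\eta$. In table $(v,s)$, take the base of Lemma 5(i) for coordinate $\lambda(v)$. If both edges are satisfied and neither bit in coordinate $\lambda(u)$ is resampled, the constraint reads the original pair in that coordinate. The value is thus at least $\mathrm E_\mu\varphi-2\eta-2\epsilon$.

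Suppose instead that the game has value at most $\eta$, and fix any base. Let $f_{v,s}$ be the function it defines on table $(v,s)$, and put
$$g_{u,s}(y)=\mathrm E_{e=(u,v)}f_{v,s}(y\circ\pi_e).$$
This function satisfies (4). Let $\mathcal N$ be the resampling operator of Step 2, which multiplies the Fourier terms of degree $t$ by $(1-\epsilon)^t$. The value of the base is
$$\mathrm E\,F\big(\mathcal Ng_{u,1}(y_1),\,\mathcal Ng_{u,2}(y_2)\big), \tag{5}$$
where $y_1,y_2$ are the strings before resampling.

Fix $s$, and call $u$ *bad* if $I_i(g_{u,s})>\gamma_s$ for some $i$. By convexity, at least a $\gamma_s/2$ fraction of the edges at such a $u$ have $I_{\pi_e^{-1}(i)}(f_{v,s})\ge\gamma_s/2$. A table has at most $2d/\gamma_s$ coordinates with influence this large. Label each bad $u$ by its $i$, and label each $v$ by a random such coordinate, if it has one. In expectation, this satisfies at least a $\Pr[u\text{ bad}]\,\gamma_s^2/(4d)$ fraction of the edges. Hence $\Pr[u\text{ bad}]\le\epsilon$.

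If $u$ is not bad, Lemma 6 and the choice of $d$ give $\|\mathcal Ng_{u,s}-p_s\|_2\le\epsilon$. Therefore
$$\mathrm E\,|\mathcal Ng_{u,s}(y_s)-p_s|\le2\epsilon. \tag{6}$$
Since $F$ is 1-Lipschitz in each argument, (5) is at most $F(p_1,p_2)+4\epsilon$. ■

**Theorem 3** *Assume UGC. Over the bases of transversal matroids, it is NP-hard to approximate*

(i) *Max CSP$(\mathcal F)$ within any constant greater than $\kappa(\mathcal F)$;*

(ii) *Max NAE SAT, or even Max $E_3$-NAE SAT, within any constant greater than $1/2$.*

**Proof.** Take $\varphi\in\mathcal F$ with $\kappa(\varphi)<1$, and name its arguments as in (1). Let $\mu$ put mass $p$ on $11$ and mass $1-p$ on $00$. Then
$$\frac{F(p,p)}{\mathrm E_\mu\varphi}=1-\frac{\Delta}{\varphi_{00}/p+\varphi_{11}/(1-p)} .$$
The infimum over rational $p\in(0,1)$ is $\kappa(\varphi)$. If an argument was negated in (1), we negate it in $\mu$ as well. Lemma 7 now gives (i).

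For (ii), use the construction of Lemma 7 for the constraint $c_1\ne c_2$, with $\mu$ uniform on $\{01,10\}$. Change the matroid on the tables with $s=1$ as follows. Give each element $c$ a new twin $c'$, and require only that exactly one of $c,c'$ be chosen. Replace the constraint $c_1\ne c_2$ by the clause $\{c_1,\bar c_1',c_2\}$, which is equivalent to it on every base.

The completeness argument is unchanged. In the soundness argument, (5) remains valid, and so does (6) for $s=2$. Since $F(q,1/2)=1/2$ for every $q$, every base has value at most $1/2+2\epsilon$. ■

**Corollary 2** *Over matroid bases, Max $E_3$-Set Splitting has a $2/3$-approximation, while under UGC the approximation threshold of Max $E_3$-NAE SAT is $1/2$.*

**Proof.** The second claim is Theorems 1 and 3. The first follows from the method of [1]. Maximize
$$\sum_jw_j\min\Big\{1,\ \sum_{i\in S_j}q_i,\ \sum_{i\in S_j}(1-q_i)\Big\}$$
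over the base polytope. By Lemma 11 in the Appendix, independent rounding of $q$ achieves at least $2/3$ of this value. Without negations the objective is submodular, so pipage rounding [8] finds a base that is at least as good. ■

## 6 A single size constraint

We now require only that exactly $l$ variables be true. In this case semidefinite programming beats the ratio $1/2$. We use the conditioning idea of Raghavendra and Tan [21], followed by a rounding of the type in [10] that is built from outward rotation [24, 23].

**Theorem 4** *For every fixed $\epsilon>0$, Max NAE SAT with exactly $l$ true variables has a randomized polynomial-time algorithm with expected ratio $1-1/e-\epsilon$. Here $l$ is part of the input. Any constant ratio greater than $1-1/e$ is NP-hard.*

Encode true by $+1$ and false by $-1$. The relaxation has first moments $\beta_i$, second moments $X_{ik}$, and clause values $z_j\in[0,1]$. Moments are extended to literals by changing signs. For literals $i,k$ on distinct variables, write
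$$q_i=\frac{1+\beta_i}2,\qquad P^{\pm}_{ik}=\frac{1\pm\beta_i\pm\beta_k+X_{ik}}4 .$$
Thus $P^+_{ik}$ stands for the probability that both literals are true, and $P^-_{ik}$ for the probability that both are false.

Let $K_0$ be the convex set defined by the following constraints, in which sums over a clause refer to its literals.

(a) $X_{ii}=1$, $\ \Gamma:=X-\beta\beta^T\succeq0$, all $P^\pm_{ik}\ge0$, and $\sum_{i\in U}q_i=l$.

(b) If $|S_j|\le3$, then $z_j\le\tau_{|S_j|}\sum_{i<k}(1-X_{ik})/2$.

(c) If $|S_j|\ge4$, then for all distinct $i,k\in S_j$,
$$z_j\le1-P^-_{ik}+\sum_{t\ne i,k}q_t,\qquad z_j\le1-P^+_{ik}+\sum_{t\ne i,k}(1-q_t).$$

All of these constraints hold for feasible assignments.

A point of $K_0$ is rounded as follows. Call $i$ *active* if $\beta_i^2<2/7$, and for such $i$ put $c_i=\sqrt{2/7-\beta_i^2}$. For the active variables, draw jointly Gaussian $g_i$ with mean zero, variance one, and correlations $\rho_{ik}=\Gamma_{ik}/\sqrt{\Gamma_{ii}\Gamma_{kk}}$. With $\theta=\sin(\pi/5)$ and $\xi$ an independent standard Gaussian, set
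$$s_i=\sqrt{5/2}\ \mathrm E_\xi\,\mathrm{sign}\big(\sqrt\theta\,g_i+\sqrt{1-\theta}\,\xi\big),\qquad y_i=\beta_i+c_is_i .$$
The Cauchy–Schwarz inequality gives $y_i^2\le\frac27(1+\frac52)=1$. For inactive variables, set $y_i=\beta_i$. Finally, put each $i$ into a set $A$ independently with probability $(1+y_i)/2$.

By the arcsine formula for Gaussian signs, $\mathrm Es_is_k=\frac5\pi\arcsin(\theta\rho_{ik})$. This odd function of $\rho_{ik}$ is convex on $[0,1]$, equals $1$ at $1$, and has slope $5\theta/\pi>0.93$ at zero. Let $b_i=c_i/\sqrt{\Gamma_{ii}}$ for active $i$, and $b_i=0$ otherwise. Then $b_i^2\le2/7$, and
$$\mathrm Ey_i=\beta_i,\qquad \mathrm Ey_iy_k=\beta_i\beta_k+t_{ik}\Gamma_{ik},\qquad 0.93\,b_ib_k\le t_{ik}\le b_ib_k . \tag{7}$$

The next lemma is proved in the Appendix.

**Lemma 8** *The set $A$ satisfies clause $j$ with probability at least $(1-1/e)z_j$.*

Complementing all variables preserves the objective, so we assume $2\le l\le m/2$; smaller $l$ are handled by enumeration. We turn $A$ into a set $A'$ of size $l$ by deleting or adding a uniformly random set of the required size. Let $\omega=\big||A|-l\big|/l$.

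**Lemma 9** $\ \mathrm Ew(A')\ge\mathrm Ew(A)-4\,\mathrm E(\omega+\omega^2)\,w^*$.

**Proof.** Fix $A$. A satisfied clause has two variables that witness its satisfaction. If $|A|>l$, both keep their values with probability at least
$$\frac{l(l-1)}{|A|(|A|-1)}\ge(1+2\omega)^{-2}.$$
If $|A|<l$, the same bound follows by passing to complements, since $m-l\ge l$. Hence $w(A)\le(1+2\omega)^2\,\mathrm E[w(A')\mid A]$. Now use $w(A')\le w^*$. ■

To make $\omega$ small we lift the relaxation, in the manner of [17]. Let $K_{t+1}$ consist of the points that, for every $i$, are convex combinations of points of $K_t$ with $\beta_i\in\{-1,1\}$. For fixed $t$, homogenizing these decompositions gives a semidefinite program of polynomial size. As usual, we suppress the arbitrarily small errors in solving it and in sampling Gaussians.

Fix $\eta>0$ and $t_0=\lceil4/\eta^2\rceil$, and maximize $\sum_jw_jz_j$ over $K_{t_0}$. Then repeat the following step at most $t_0$ times. If some $i$ has $\sum_k\Gamma_{ik}^2>\eta l$, replace the current point by a random point of its decomposition for $i$. Otherwise stop. Round the final point as above. Each step preserves the expected objective, which is at least $w^*$.

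**Lemma 10** $\ \mathrm E\omega^2\le1/l+3\sqrt\eta+7\eta$.

**Proof.** After a step on $i$, the new point has $\beta_i'=\pm1$ and $X'_{ik}=\beta'_i\beta'_k$. Thus $\mathrm{Cov}(\beta'_i,\beta'_k)=\Gamma_{ik}$, and so $\mathrm{Var}\,\beta_k'\ge\Gamma_{ik}^2$. The quantity $\sum_k(1+\beta_k)^2$ lies in $[0,4l]$, and each step increases it by more than $\eta l$ in expectation. The expected number of steps is therefore at most $4/\eta$. All $t_0$ steps are used with probability at most $\eta$.

Fix the final point. An active variable has $q_i>1/5$, so there are at most $5l$ of them. By (7), $\mathrm E|A|=l$ and
$$\mathrm{Var}\,|A|\le l+\frac14\sum_{i,k\text{ active}}|\Gamma_{ik}| .$$
The sum is always at most $25l^2$. If the process stopped early, it is at most $5l\sqrt{5l\cdot\eta l}$ by the Cauchy–Schwarz inequality. ■

**Proof of Theorem 4.** If $l\le1/\eta$, enumerate all feasible sets. Otherwise Lemmas 8–10 give the expected ratio $1-1/e-O(\eta^{1/4})$, and we choose $\eta$ small enough.

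For the hardness, Feige [9] showed that, for every $\epsilon>0$, it is NP-hard to distinguish set systems in which $l$ sets cover all points from those in which any $l$ sets cover at most a $1-1/e+\epsilon$ fraction. Create two variables for each set. For each point, create an unnegated clause with the variables of all sets that contain it. Choosing one variable for each set of a cover satisfies all clauses. Conversely, a clause can be satisfied only if its point is covered. ■

## 7 Appendix: Proof of Lemma 8

Throughout, $\alpha=1-1/e$. The first estimate is due to Ageev and Sviridenko [1]; we include its short proof.

**Lemma 11** *Let $r\ge3$, $q\in[0,1]^r$, and $0\le z\le\min\{1,\sum q_i,\sum(1-q_i)\}$. Then*
$$1-\prod q_i-\prod(1-q_i)\ge\lambda_rz,\qquad\text{where }\ \lambda_r=1-(1-1/r)^r-r^{-r}.$$
*Moreover, $\lambda_3=2/3$ and $\lambda_r\ge\alpha$.*

**Proof.** Let $a=\sum q_i$. By the arithmetic–geometric mean inequality, the left side is at least $1-(a/r)^r-(1-a/r)^r$. This function of $a$ is concave, vanishes at $0$ and $r$, and equals $\lambda_r$ at $1$ and $r-1$. This proves the inequality.

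For $r\ge4$, we have $(1-1/r)^r\le e^{-1-1/(2r)}\le e^{-1}(1-\frac1{4r})$ and $r^{-r}\le\frac1{4er}$. Hence $\lambda_r\ge\alpha$. ■

**Lemma 12** *Two literals $i,k$ on distinct variables receive different values with probability at least $\alpha(1-X_{ik})/2$.*

**Proof.** Let $D=1-\beta_i\beta_k$ and $V=-\Gamma_{ik}$, so that $1-X_{ik}=D+V\ge0$. By (7), we must show that $D+t_{ik}V\ge\alpha(D+V)$. This is clear if $V\le0$, since $t_{ik}\le1$.

Let $V>0$. After exchanging the literals or negating both, we may assume that $\beta:=\beta_i\ge|\beta_k|$. Here $\beta<1$. The constraint $P^-_{ik}\ge0$ says that $V\le(1-\beta)(1-\beta_k)$. Hence
$$\frac DV\ge\frac{1-\beta\beta_k}{(1-\beta)(1-\beta_k)}\ge\frac{1+\beta^2}{1-\beta^2},$$
because the middle expression increases with $\beta_k$ and $\beta_k\ge-\beta$.

Also $b_k\ge b_i$, so $t_{ik}\ge0.93\,(2/7-\beta^2)^+/(1-\beta^2)$. The desired inequality $(1-\alpha)D/V+t_{ik}\ge\alpha$ therefore follows from
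$$\beta^2+0.93\,(2/7-\beta^2)^+\ge2\alpha-1 .$$
The left side is at least $0.93\cdot2/7>0.2657$, and the right side is less than $0.2643$. ■

We now prove Lemma 8 for a clause of size $r$ with relaxation value $z$.

*Case 1: $r\le3$.* The indicator of satisfaction equals $\tau_r$ times the number of pairs of literals that differ. The claim follows from Lemma 12 and constraint (b).

*Case 2: at least four literals are active.* If the clause is violated, then any four fixed active literals are equal. By the arithmetic–geometric mean inequality, this has probability at most
$$\max_{i\text{ active}}\ \mathrm E\,\frac{(1+y_i)^4+(1-y_i)^4}{16}=\max_{i\text{ active}}\frac{1+6\mathrm Ey_i^2+\mathrm Ey_i^4}8 .$$
The variable $s_i$ is symmetric, with $\mathrm Es_i^2=1$ and $s_i^2\le5/2$. Thus $\mathrm Ey_i^2=2/7$, and
$$\mathrm Ey_i^4\le\beta_i^4+6\beta_i^2c_i^2+\tfrac52c_i^4=\tfrac{13}5\big(\tfrac27\big)^2-\tfrac1{10}(4\beta_i^2-c_i^2)^2 .$$
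The violation probability is therefore at most $\frac18\big(1+\frac{12}7+\frac{52}{245}\big)<0.366<1/e$.

*Case 3: $r\ge4$ and at most three literals are active.* Let $u_0$ be the violation probability when the literals are independent with means $\beta_i$. Let $u_{ik}$ be the violation probability when the pair $i,k$ has instead the joint distribution given by the relaxation, and the other literals remain independent.

Given $y$, the violation probability is multilinear in $y$. Expand it around $\beta$. The terms of orders one and three have mean zero, since $s$ and $-s$ have the same law. There are no terms of higher order. By (7), the violation probability of our rounding is exactly
$$u_0+\sum_{i<k\text{ active}}t_{ik}(u_{ik}-u_0).$$
This is a convex combination of $u_0$ and the $u_{ik}$, because $\sum t_{ik}\le3\cdot\frac27<1$. It suffices to bound each of these by $1-\alpha z$.

Constraints (a) and (c) imply $z\le\sum q_i$ and $z\le\sum(1-q_i)$. So Lemma 11 bounds $u_0$.

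To bound $u_{ik}$, let $t$ range over the other $r-2\ge2$ literals. Negating all literals if necessary, we may assume that $\sum_tq_t\ge1$. Put $q_*=P^+_{ik}$. Then
$$u_{ik}=P^+_{ik}\prod_tq_t+P^-_{ik}\prod_t(1-q_t)\le q_*\prod_tq_t+(1-q_*)\prod_t(1-q_t).$$
We have $q_*+\sum_tq_t\ge1\ge z$, and constraint (c) gives $1-q_*+\sum_t(1-q_t)\ge z$. Lemma 11, applied to these $r-1\ge3$ numbers, yields $u_{ik}\le1-\alpha z$. This completes the proof of Lemma 8. ■
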